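# Steepest Swaps without Seeding: O(k) Rounds to a Constant Ratio for K-means with Large Optimal Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast local search algorithms for the $k$-means problem start from a carefully seeded solution, because the known bounds on the number of swaps grow with the initial cost. In this paper, we ask whether seeding is needed when every optimal cluster has at least $\beta n/k$ points, which is the assumption behind the FLS algorithm. We study the rule that always makes the best swap with a fixed candidate set, either the whole dataset or one uniform sample of $O(\frac k\beta\log k)$ points. We prove that it reaches a $100$-approximate solution from every initial solution within $O(k\cdot\min\{k,\log\log\frac4\beta\})$ swaps, with high probability in the sampled case. For constant $\beta$, this is $O(k)$, independently of the number of points, the dimension and the aspect ratio. When all data points are candidates, we give a matching Euclidean lower bound for every $k\ge2$ and every $\beta\in(0,1]$.

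## 1 Introduction

The $k$-means problem asks for $k$ centers that minimize the total squared distance from the data to the nearest center. Local search repeatedly swaps a center for a candidate point. Making the best available swap in each round, which we call *steepest descent*, is the rule of the classical PAM algorithm [Kaufman and Rousseeuw, 1990].

The analyses of Arya et al. [Arya *et al.*, 2004] and Kanungo et al. [Kanungo *et al.*, 2004] show that $O(k\log R)$ such swaps turn an $R$-approximate solution into a constant approximation. For an arbitrary start, $R$ is unbounded, so faster algorithms begin with $k$-means++ [Arthur and Vassilvitskii, 2007]. After this seeding, $O(k\log\log k)$ swaps proposed by $D^2$-sampling suffice [Lattanzi and Sohler, 2019]. Choo et al. [Choo *et al.*, 2020] reduced this to $O(k)$ by exploiting the structure of the seeded solution.

Huang et al. [Huang *et al.*, 2022] proposed FLS, whose sampling step takes the best swap with a uniform sample. They assume that each optimal cluster has at least $\beta n/k$ points, and obtain ratio $100+\epsilon$ in expectation. The assumption serves to make the sample meet the optimal clusters. The number of rounds is still controlled by seeding.

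In this paper, we ask whether large optimal clusters also make the descent itself fast. We show that they do, and we determine the worst-case dependence on $\beta$. Our contributions are the following.

- If each optimal cluster has at least $\beta n/k$ points and the fixed candidate set contains a good center for each of them, steepest descent reaches cost $100\,OPT$ from any start in $O(k\cdot\min\{k,\log\log\frac4\beta\})$ swaps (Theorem 1). This holds in every metric space. To our knowledge, all earlier bounds for an arbitrary start depend on the initial ratio or the aspect ratio.
- For constant $\beta$, one uniform sample and $O(k)$ swaps therefore give the ratio of FLS with high probability. No seeding, nearest neighbor search or mutation is used.
- With all data points as candidates, the bound is tight in Euclidean space for all $k\ge2$ and $\beta$ (Theorem 2). In particular, no linear bound holds without an assumption on the instance.

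### 1.1 Other Related Works

Steepest descent was analyzed on stable instances in [Friggstad *et al.*, 2018; Agarwal *et al.*, 2020], with round bounds logarithmic in the scale of the distances. Reaching an exact local optimum of weighted instances can take exponentially many swaps [Brauer, 2016]. Hsu and Telgarsky [Hsu and Telgarsky, 2016] studied greedy insertion of centers without removals, and suggested that their need for a good initialization might be an artifact of the analysis. The cluster size assumption is due to Meyerson et al. [Meyerson *et al.*, 2004]. It has since been used to bound sample sizes [Huang *et al.*, 2023; Carmel and Krauthgamer, 2026]. Our lower bound lures a greedy rule toward points of negligible weight, an idea used against greedy $k$-means++ in [Bhattacharya *et al.*, 2020].

## 2 Preliminaries

Let $P$ be a multiset of $n$ points in a space with metric $\rho$. For $A\subseteq P$ and a center set $C$, let $\Delta(A,C)=\sum_{p\in A}\rho(p,C)^2$ and $\Delta(C)=\Delta(P,C)$. Center sets may contain repetitions. Each point is *served* by one nearest center. Fix an optimal solution of cost $OPT$, with centers $c_i^*$, clusters $P_i^*$ and *weights* $w_i=|P_i^*|$. Logarithms are to base $2$, and all hidden constants are absolute.

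**Assumption 1.** The instance is $\beta$-average, that is, $w_i\ge\beta n/k$ for all $i$. Here $\beta\in(0,1]$ need not be constant.

**Definition 1.** *A finite candidate set $Q$ is rich if it contains points $o_1,\dots,o_k$ with $\sum_i\Delta(P_i^*,o_i)\le6\,OPT$.*

Rich sets come from the sampling argument of [Huang *et al.*, 2022]. By Markov's inequality, at least half of the points $q\in P_i^*$ satisfy $w_i\rho(q,c_i^*)^2\le2\Delta(P_i^*,c_i^*)$. By Minkowski's inequality, these points have $\Delta(P_i^*,q)\le(1+\sqrt2)^2\Delta(P_i^*,c_i^*)$. Hence $P$ is rich, and a uniform sample of $\lceil\frac{2k}\beta\ln\frac k\eta\rceil$ points is rich with probability at least $1-\eta$.

For $p\in P_i^*$, let $e_p=\rho(p,o_i)$, and let $E_i=\Delta(P_i^*,o_i)$. For $T\subseteq[k]$, define
$$f_T(C)=\sum_{i\in T}w_i\rho(o_i,C)^2,\qquad f=f_{[k]}.$$
Minkowski's inequality gives $|\sqrt{f(C)}-\sqrt{\Delta(C)}|\le\sqrt{6\,OPT}$. Thus, if $\Delta(C)\le F$ and $F\ge100\,OPT$, then
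$$f(C)\le2F,\qquad |f(C)-\Delta(C)|=O(\sqrt{F\cdot OPT}).\tag{1}$$
We also use *diminishing returns*: the decrease $f(D)-f(D\cup X)$ does not grow when $D$ is enlarged. The same holds for any sum of squared distances, each truncated at a fixed value.

## 3 The Steepest Swap Algorithm

Algorithm 1 is the sampling step of FLS, repeated from an arbitrary start. It differs from FLS in that the candidates are drawn only once, and our proof uses this.

---
**Algorithm 1** Steepest-Swap

**Input:** An instance $(P,k)$, a candidate set $Q$, any $k$ centers $C_0$, a number $N$ of rounds
**Output:** A center set of size $k$

1. **for** $t=0,1,\dots,N-1$ **do**
2. &emsp; Find $(c,x)\in C_t\times Q$ minimizing $\Delta(C_t-c+x)$, breaking ties arbitrarily.
3. &emsp; **if** this swap does not reduce the cost **then return** $C_t$.
4. &emsp; Set $C_{t+1}=C_t-c+x$.
5. **return** $C_N$.
---

Let $F_t=\Delta(C_t)$ and $I_t=F_t-F_{t+1}$. Let $\tau$ be the first time with $F_\tau\le100\,OPT$ when the number of rounds is unlimited.

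**Theorem 1.** *If Assumption 1 holds and $Q$ is rich, then for every $C_0$,*
$$\tau=O\Big(k\cdot\min\Big\{k,\ \log\log\frac4\beta\Big\}\Big).$$

The square root of a metric is a metric, so Theorem 1 also applies to $\beta$-average instances of $k$-median.

### 3.1 Data Structure

We store the distances between $P$ and $Q\cup C_0$, together with the two nearest centers of each point. All $k$ swaps of one candidate can then be evaluated in $O(n)$ time [Schubert and Rousseeuw, 2020]. In $\mathbb R^d$, for $|Q|\ge k$, the running time is $O(n|Q|(d+N))$. With a sampled $Q$ and constant $\beta,\eta$, this is $O(nk(d+k)\log k)$.

### 3.2 Analysis

The descent can be slow for the following reason. A new center for an isolated group of clusters may be pulled slightly toward a distant cluster. The group must then be repaired again once the other costs have fallen.

We first treat the case in which an expensive cluster cannot obtain a center (Lemma 3). We then reduce the number of swaps to the number of repairs (Lemma 5), and show that successive repairs of a group are usually far apart in scale (Lemma 6). Lemma 7 finds a distant cluster responsible for almost every remaining repair, and Assumption 1 limits how often such a cluster can be responsible.

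We assume $\tau>0$ and $OPT>0$. If $OPT=0$, the proof applies with a sufficiently small positive number in its place, since only finitely many center sets are reachable.

#### Test swaps

The first lemma is the pairing argument of [Arya *et al.*, 2004; Kanungo *et al.*, 2004], in the form of [Gupta and Tangwongsan, 2008]. Let $(G_s)_{s\in S}$ be a partition of $P$ indexed by at most $k$ points, and put $a_p=\rho(p,s)$ for $p\in G_s$. For a center set $D$, let $\pi(s)$ be a center nearest to $s$. Centers outside the image of $\pi$ are *lonely*. Define
$$\Gamma(c)=\sum_{p\text{ served by }c}4a_p\big(a_p+\rho(p,D)\big).$$

**Lemma 1.** *Removing a lonely center $c$ costs at most $\Gamma(c)$. If $D=C_t$, there are centers $c_s\in D$, each used for at most two values of $s$, such that for all $x\in Q$ and $s\in J\subseteq S$,*
$$I_t\ge\sum_{s'\in J}\big(\Delta(G_{s'},C_t)-\Delta(G_{s'},x)\big)-\Gamma(c_s).$$

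*Proof.* A point $p\in G_s$ has $\rho(p,\pi(s))\le2a_p+\rho(p,D)$. Reassigning it to $\pi(s)$ therefore costs at most its term in $\Gamma$, which proves the first statement.

Let $c_s=\pi(s)$ if no other element of $S$ has the same image. If $u$ elements remain, at least $u/2$ centers are lonely, and we assign these, each at most twice. Now swap $c_s$ for $x$. Send the groups in $J$ to $x$, and reassign the other points served by $c_s$ through $\pi$. □

**Lemma 2.** *Let $t<\tau$. Then $kI_t\ge0.06F_t$. Moreover, for all $X\subseteq Q$ and $D\supseteq C_t$,*
$$f(D)-f(D\cup X)\le|X|\,I_t+O(\sqrt{F_t\cdot OPT}).\tag{2}$$

*Proof.* Apply Lemma 1 to the optimal clusters and centers. By Cauchy–Schwarz, $\sum_s\Gamma(c_s)\le8\,OPT+8\sqrt{F_t\cdot OPT}$. Summing the $k$ tests that insert $o_i$ gives
$$kI_t\ge F_t-14\,OPT-8\sqrt{F_t\cdot OPT}\ge0.06F_t.$$

For (2), we may take $D=C_t$ by diminishing returns. Assign each $i$ with $\rho(o_i,X)<\rho(o_i,C_t)$ to a point of $X$ nearest to $o_i$. For each $x$ that receives indices, apply Lemma 1 with these indices as $J$. The sets $J$ are disjoint, so the $\Gamma$ terms sum to $O(\sqrt{F_t\cdot OPT})$. Finally, move every point of $P_i^*$ to $o_i$. By Minkowski's inequality, as in (1), this changes the two summed costs by $O(\sqrt{F_t\cdot OPT})$. □

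#### Jammed solutions

Let $\Lambda\ge1000$ be a sufficiently large constant. A time $t<\tau$ is *jammed* if
$$w_j\rho(o_j,C_t)^2>\Lambda(I_t+E_j)\quad\text{for some }j.$$
At such a time, every center is expensive to remove. We show that this forces the instance to be well separated, and that the descent then ends quickly.

**Lemma 3.** *If $t^*$ is jammed, then $\tau\le t^*+O(k)$.*

*Proof.* Put $I=I_{t^*}$ and $\theta=\sqrt\Lambda\,I$. Choose a nonempty $S\subseteq\{o_1,\dots,o_k\}$ minimizing $\Delta(S)+\theta|S|$, and let $G_s$ be its Voronoi groups. Write $\Psi_s=\Delta(G_s,s)$, $\Psi=\Delta(S)$ and $\sigma_s=\rho(s,S-s)$, with $\sigma_s=\infty$ if $|S|=1$. Comparing $S$ with $\{o_1,\dots,o_k\}$ and with $S-s$ gives
$$\Psi\le6\,OPT+(k-|S|)\theta,\qquad\theta\le\Psi_s+2|G_s|\sigma_s^2.\tag{3}$$

Fix $0<g\le\theta/2400$ and a center set $D$. Put $d_s=\rho(s,D)$ and $y_s=|G_s|d_s^2$. Call $s$ *$g$-good* if $y_s+\Psi_s\le8g$, and *$g$-bad* otherwise. Let $\Xi$ be the sum of $y_s+\Psi_s$ over the bad $s$. By (3), a good $s$ has $|G_s|\sigma_s^2\ge\theta/3$, so
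$$d_s/\sigma_s\le\sqrt{24g/\theta}\le1/10.$$

Call $p\in G_s$ *inner* if $s$ is good and $a_p<d_s$. All other points together cost at most $4\Psi+2\Xi$. An inner point of $G_s$ is served by a center within $0.3\sigma_s$ of $s$. Hence each center serves inner points of at most one group, at cost at most $4y_s\le32g$. By Cauchy–Schwarz, every $U\subseteq D$ satisfies
$$\sum_{c\in U}\Gamma(c)=O\Big(\Psi+\sqrt{\Psi(\Xi+|U|g)}\Big).\tag{4}$$

*Step 1: if $D=C_t$ and $I_t\le g$, then $\Xi=O(\Psi)$.* There are at most $\Xi/(8g)$ bad groups. Apply Lemma 1 to each of them with $J=\{s\}$ and $x=s$, and use $\Delta(G_s,D)\ge y_s/2-\Psi_s$. With (4), the sum of these tests is
$$\Xi/8\ge\Xi/2-O(\Psi+\sqrt{\Psi\Xi}),$$
which proves the claim.

*Step 2: $\Psi=O(OPT)$.* Let $j$ witness the jam. Adding $o_j$ to $C_{t^*}$ saves at least $\frac12w_j\rho(o_j,C_{t^*})^2-2E_j\ge\Lambda I/2$, whereas no swap saves more than $I$. So removing any center of $D=C_{t^*}+o_j$ costs at least $\Lambda I/4=\sqrt\Lambda\,\theta/4$.

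The set $D$ contains $u=k+1-|S|$ lonely centers. For $g=I$, it has $\Xi=O(\Psi)$, by Step 1 and because adding a center cannot increase $\Xi$. Lemma 1, (4) and (3) give
$$u\sqrt\Lambda\,\theta/4=O(\Psi+u\theta)=O(OPT+u\theta),$$
with constants independent of $\Lambda$. For large $\Lambda$, we get $u\theta=O(OPT)$, and the claim follows from (3).

*Step 3: if $I_t\le g\le I$ and $t+k\le\tau$, then*
$$F_{t+k}=O\big(OPT+\sqrt{kg\kappa\cdot OPT}\big),\qquad\kappa=\sqrt{g/\theta}.\tag{5}$$
For each $s$ that is $g$-good at time $t$, define
$$N_s=\{p\in G_s:a_p\le\sigma_s/10\},\qquad z_s=\max\{0,\Delta(N_s,C_t)-\Psi_s\}.$$
Then $z_s\le16g$. A point of $G_s\setminus N_s$ costs at most $4a_p^2$, so Steps 1 and 2 give $\sum_sz_s\ge F_t-O(OPT)$. Sort these values as $z_{(1)}\ge z_{(2)}\ge\cdots$, and pad the list with zeros.

Call $s$ *touched* once a center is inserted within $0.3\sigma_s$ of it, at step $t$ or later. Each swap touches at most one group. No point of $N_s$ costs less than it did at time $t$ until $s$ is touched.

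Consider a time $v=t+i$ with $I_v\le16g$. For large $\Lambda$, Step 1 applies with parameter $16g$. Let $s$ be $16g$-good at time $v$, and let $Y_s$ be the cost of the points outside $G_s$ that are served by $\pi(s)$. These points are not inner, so $\sum_sY_s=O(OPT)$. They are at distance at least $\sigma_s/2$ from $s$, and hence at least $0.4\sigma_s$ from $\pi(s)$. Moving $\pi(s)$ to $s$ thus multiplies their cost by at most $1+O(\kappa)$. If $s$ is untouched and $z_s>0$, this swap shows that
$$I_v\ge z_s-O(\kappa Y_s).$$

Let $h>0$ be real. At time $v$, at most $i$ groups are touched and $O(OPT/g)$ groups are $16g$-bad. Fewer than $h$ groups have $Y_s>\frac1h\sum_{s'}Y_{s'}$. Hence, for an integer $h'\le h+O(OPT/g)$ independent of $i$,
$$I_{t+i}\ge z_{(i+h'+1)}-O(\kappa\,OPT/h).$$
This also holds when $I_{t+i}>16g$. Summing over $0\le i<k$ gives
$$F_{t+k}\le O(OPT)+16gh'+O(k\kappa\,OPT/h).$$
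Taking $h=\sqrt{k\kappa\,OPT/g}$ proves (5).

*Step 4.* Among the next $k$ swaps, one saves at most $F_{t+k}/k$. Put $\gamma=kg/OPT$ and $\Theta=k\theta/OPT\ge1$. Unless $\tau$ is reached, within $2k$ swaps we can therefore replace $\gamma$ by the smaller of $\gamma$ and $O(1+\gamma^{3/4}\Theta^{-1/4})$.

Starting from $g=I$, we have $\gamma\le\Theta$. Three repetitions give $O(\Theta^{1/2})$, then $O(\Theta^{1/8})$, then $O(1)$. By Lemma 2, the cost is now $O(OPT)$, and $O(k)$ further swaps bring it to $100\,OPT$. □

#### Phases, cells and repairs

For $m\ge0$, let $g_m=2^mOPT/k$. Let $t_m$ be the first time $t$ with $t=\tau$ or $I_t\le g_m$. Lemma 2 gives $t_0=\tau$. *Phase* $m\ge1$ consists of the steps in $[t_m,t_{m-1})$, each of which saves more than $g_m/2$. Define
$$\Phi_m=F_{t_m},\quad Z_m=\frac{\Phi_m-\Phi_{m-1}}{g_m},\quad Z=\sum_{m\ge1}Z_m,\quad\xi_m=\sqrt{\Phi_m\cdot OPT}.$$
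Phase $m$ has at most $2Z_m$ steps, and $\Phi_m\le100kg_m$ by Lemma 2. Summing geometric series, we get
$$\tau\le2Z,\qquad\sum_{m\ge1}\frac{\Phi_m}{g_m}\le2Z+100k,\qquad\frac{\xi_m}{g_m}\le10k\,2^{-m/2}.\tag{6}$$

The next lemma is the counting principle behind compressed net-trees; see, e.g., [Har-Peled and Mendel, 2006]. A *scale* is a number $2^a$ with $a\in\mathbb Z$. A set is *$r$-separated* if its pairwise distances exceed $r$.

**Lemma 4.** *Let $X$ be finite, and let $M\ge2$ be a power of two. For each scale $r$, let $Y_r\subseteq X$ be $r$-separated, and suppose that each of its points has a point of $X$ at distance in $(r,Mr]$. Then $\sum_r|Y_r|=O(|X|\log M)$.*

*Proof.* Let $\nu(r)$ be the largest size of an $r$-separated subset of $X$. Take a largest $4Mr$-separated subset $A$, and extend it to a maximal $r/2$-separated subset $A'$. Map each point of $X$ to a point of $A'$ within distance $r/2$. This map is injective on $Y_r$.

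If $y\in Y_r$ maps into $A$, its assumed neighbor maps to a different point within $2Mr$ of the image of $y$. That point lies in $A'\setminus A$, and it differs for different such $y$. Hence
$$|Y_r|\le2|A'\setminus A|\le2\big(\nu(r/2)-\nu(4Mr)\big),$$
and the sum telescopes. □

For each scale $r$, fix a maximal $r$-separated subset of $\{o_1,\dots,o_k\}$, whose points are called *hubs*. Assigning each index to a nearest hub partitions $[k]$ into *cells* of radius at most $r$. A cell $B$ has *value* $v_B=r^2\sum_{i\in B}w_i$. It is *busy* if some $o_j$ is at distance in $(r,2^{20}r]$ from its hub. By Lemma 4, there are $O(k)$ busy cells over all scales. Let $V_m$ be the total value of the busy cells with $v_B\le g_m$. Then
$$\sum_mV_m/g_m=O(k).\tag{7}$$

For nonempty $T\subseteq[k]$, let $W_T=\sum_{i\in T}w_i$, and fix a representative $o_T\in\{o_i:i\in T\}$. Let $\delta_T$ be the diameter of this set. Let $\sigma_T$ be its distance to $\{o_j:j\notin T\}$, with $\sigma_{[k]}=\infty$.

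Call $T$ a *clump* if $\delta_T<\sigma_T$. Two clumps are nested or disjoint, since otherwise $\sigma_T\le\delta_{T'}<\sigma_{T'}\le\delta_T$. So there are fewer than $2k$ clumps.

Given a center set $C$, put $d_T=\rho(o_T,C)$ and $y_T=W_Td_T^2$. A clump is *free* if $d_T>0$ and $100\delta_T\le d_T\le\sigma_T/100$. Free clumps are disjoint, because $T\subsetneq T'$ would give $d_{T'}\le d_T+\delta_{T'}\le2\delta_{T'}$. A free clump satisfies
$$f_T(C)\le2y_T,\qquad f_T(C)-W_T\delta_T^2\ge y_T/2.\tag{8}$$
A point *enters* a free clump $T$ if it is within $2d_T$ of $o_T$. A point enters at most one free clump, and it can lower $f_T$ only if it enters $T$.

**Definition 2.** *The pair $(T,m)$ is a repair if, with respect to $C_{t_m}$, the clump $T$ is free, $g_m/8\le y_T\le4g_m$, and some center inserted in phase $m$ enters $T$.*

Let $H$ be the number of repairs. Every repair satisfies
$$W_T\delta_T^2\le g_m/2500,\qquad W_T\sigma_T^2\ge1250g_m,\qquad\sigma_T\ge10^4\delta_T.\tag{9}$$
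If $T'\subsetneq T$, then $W_{T'}\sigma_{T'}^2\le W_T\delta_T^2$. By (9), **every repair of $T'$ has a smaller phase index than every repair of $T$**. We call this the *nesting property*.

**Lemma 5.** $Z\le16H+O(k)$.

*Proof.* Fix a nonempty phase $m$, and let $C=C_{t_m}$. Call $i$ *crowded* if it lies in no free clump and $d=\rho(o_i,C)>0$. Then some $o_j$ is at distance in $(d/400,400d)$ from $o_i$. Otherwise, the indices within $d/400$ of $o_i$ would form a free clump.

For each crowded $i$, choose its cell at the scale $r\in(d/1600,d/800]$. This cell is busy, and its members are at distance between $798r$ and $1602r$ from $C$. So each index lies in at most two chosen cells, and the crowded indices contribute $O(\sum_{\text{chosen }B}v_B)$ to $f(C)$.

Let $V'$ be the total value of the chosen cells with $v_B>g_m$. There are at most $V'/g_m$ of them, and adding their hubs lowers $f$ by at least $2V'$. By (2), $V'=O(\xi_m)$. The crowded indices therefore contribute $O(V_m+\xi_m)$.

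Any other decrease of $f$ during the phase occurs in an entered free clump. There are three kinds.

- If $y_T>4g_m$, adding $o_T$ saves at least $g_m+y_T/4$ by (8). By (2), these clumps contribute $O(\xi_m)$ in total.
- At most $2Z_m$ entered clumps have $y_T<g_m/8$. They contribute at most $Z_mg_m/2$.
- Each remaining entered clump is a repair and contributes at most $8g_m$.

If the phase has $H_m$ repairs, (1) gives
$$Z_mg_m\le Z_mg_m/2+8H_mg_m+O(V_m+\xi_m).$$
Divide by $g_m$ and sum over $m$, using (6) and (7). □

#### Gaps between repairs

List the repairs of a clump in time order, that is, by decreasing phase index. The difference between two consecutive indices is a *gap*.

**Lemma 6.** *For every $b_0\ge2$, the total number of gaps smaller than $b_0$ is at most $Z/1000+O(k\log b_0)$.*

*Proof.* Fix $m>b\ge1$ and $0<\kappa\le1/100$. Let $\mathcal T$ consist of the clumps that are repaired in both phases $m$ and $m-b$, and have $d_T\le\kappa\sigma_T$ at time $t_m$. We first prove
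$$|\mathcal T|=O\Big(2^{3b/2}\big(\sqrt\kappa\,\Phi_m/g_m+k2^{-m/4}\big)\Big).\tag{10}$$

Assume $\mathcal T\ne\emptyset$, and put $s=t_m$, $t=t_{m-b}$ and $\mathcal E=\kappa\Phi_m+\xi_m$. Let $\hat C_u\supseteq C_u$ consist of $C_s$ and all centers inserted in steps $s,\dots,u-1$. For $T\in\mathcal T$, let $x_T$ be the first inserted center that enters $T$.

Split $[s,t)$ into blocks of $h$ steps, the last possibly shorter. For a block $[u,u')$, take its inserted centers and replace each $x_T$ among them by $o_T$. Call the result $X$. We compare $\hat C_u\cup X$ with $\hat C_{u'}$.

A clump whose $x_T$ was replaced now costs at most $W_T\delta_T^2$. For $i\notin T$, we have $\rho(o_i,x_T)\ge\sigma_T/2$, so $\rho(o_i,o_T)\le(1+4\kappa)\rho(o_i,x_T)$. The other indices therefore lose $O(\kappa\Phi_m)$ in total. By (2),
$$f(\hat C_u)-f(\hat C_{u'})+\sum_{T\text{ replaced}}\big(f_T(\hat C_t)-W_T\delta_T^2\big)\le(u'-u)\min_{s\le v\le u}I_v+O(\mathcal E).$$

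Now sum over the blocks. As $C_t\subseteq\hat C_t$, the left sides sum to at least
$$f(C_s)-f(C_t)+\sum_{T\in\mathcal T}\big(f_T(C_t)-W_T\delta_T^2\big).$$
On the right, the minimum belonging to the block of a step $v\ge s+h-1$ is at most $I_{v-h+1}$. For the first $h-1$ steps, it is at most $g_m$. So the first terms sum to at most $F_s-F_t+(h-1)g_m$. Using (1), and (8) at time $t$, we obtain
$$|\mathcal T|\,g_{m-b}/16\le(h-1)g_m+O\Big(\Big(\frac{t-s}h+1\Big)\mathcal E\Big).$$
Take $h=\lceil\sqrt{(t-s)\mathcal E/g_m}\rceil$. Since $t-s\le2^b\Phi_m/g_m$ and $\mathcal E\le2\Phi_m$, the right side is $O(2^{b/2}\sqrt{\Phi_m\mathcal E})$. With (6), this proves (10).

Define the *age* of a repair $(T,m)$ as $A=\log(W_T\sigma_T^2/(4g_m))$. Then $A>8$ and $d_T/\sigma_T\le2^{-A/2}$. For a large constant $A_0$, call the repair *hasty* if $A\ge A_0$ and the following gap $b$ is at most $\min\{A,m\}/20$.

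For given $m$ and $b$, hasty repairs have $A\ge A_0/2+10b$, so (10) applies with $\kappa=2^{-A_0/4-5b}$. Summing over $m$ and $b\le m/20$, and using (6), their number is
$$O(2^{-A_0/8})(2Z+100k)+O(k)\le Z/1000+O(k).$$

It remains to count the repairs of one clump that are not hasty and are followed by a gap $b<b_0$. Across the gap, the age increases by $b$ and the phase index decreases by $b$. At most $A_0$ repairs have $A<A_0$. For each other one, either $A<20b_0$ and the age grows by a factor of at least $1.05$, or $m<20b_0$ and the index falls to at most $0.95m$. Each alternative occurs $O(\log b_0)$ times. □

#### The cluster responsible for a repair

For a repair $(T,m)$, let $m^+$ be the phase of the preceding repair of $T$, if there is one. For $j\notin T$, write $\rho_j=\rho(o_j,o_T)$.

**Lemma 7.** *Let $\lambda_{j,m}\ge0$ be any numbers, and let $\mathcal B=\sum_m\sum_jw_j\lambda_{j,m}^2/g_m$. Among the repairs with $m^+\ge m+6$, all but $Z/1000+O(k+\mathcal B)$ have an index $j\notin T$ with*
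$$\rho_j>\lambda_{j,m}\qquad\text{and}\qquad w_j\rho_j^2\le8\Lambda^2g_{m^+}.\tag{11}$$

*Proof.* Different repairs have different entering steps. By Lemma 3, only $O(k)$ repairs have $t_m$ at or after the first jammed time, and we discard them. We also discard those with $\sum_{i\in T}E_i>g_m/2500$. There are $O(OPT/g_m)$ of these in phase $m$, and $O(k)$ in total.

Consider a remaining repair, and put $g=g_m$ and $P_T=\bigcup_{i\in T}P_i^*$. By (9), $\Delta(P_T,o_T)\le g/625$. Let $c\in C_{t_m}$ be nearest to $o_T$, at distance $d$. Since $W_Td^2\le4g<g_{m^+}/8$, this center was inserted at a step $u\in[t_{m^+},t_m)$ and has stayed since.

Let $D=C_{u+1}-c$, and let $Y$ be the set of points outside $P_T$ that are strictly closer to $c$ than to $D$. We claim that
$$\sum_{p\in Y}\Big(\min\{\rho(p,D),\rho(p,c)+2d\}^2-\rho(p,c)^2\Big)\ge g/16.\tag{12}$$

If $W_T\rho(o_T,D)^2\ge g/8$, then $\Delta(P_T,D+c)\ge(1/\sqrt8-1/25)^2g$. Inserting $o_T$ instead of $c$ would have saved at least $g/16$ more on $P_T$. As the swap was steepest, the points of $Y$ would have lost at least as much, which gives (12).

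Otherwise, $D$ has a center within $d$ of $o_T$, so $\rho(p,D)\le\rho(p,c)+2d$ for all $p$. Also $\Delta(P_T,D)\le(1/\sqrt8+1/25)^2g\le g/2$. Since $\Delta(D)-\Delta(D+c)\ge I_u>g$, the points of $Y$ gain at least $g/2$, and (12) follows again.

For $p\in P_j^*$, define
$$\ell_p=\max\Big\{8e_p,\ \lambda_{j,m},\ \sqrt{8\Lambda E_j/w_j}\Big\},\qquad\varphi(D')=\sum_{p\in P}\min\{\rho(p,D'),3\ell_p\}^2.$$

*Case 1: $\rho_j\le\ell_p$ whenever $p\in Y\cap P_j^*$.* Since $d\le\rho_j/100$, these points satisfy $\rho(p,c)+2d\le3\ell_p$. So (12) gives $\varphi(D)-\varphi(D+c)\ge g/16$.

Order the centers $c$ of all such repairs of phase $m$ by insertion time. They are distinct and all survive until $t_m$, so the set $D$ of each contains the earlier ones. By diminishing returns, adding them in this order to the empty set lowers $\varphi$ by at least $g/16$ each time. Since $\varphi(\emptyset)=O(OPT+\sum_jw_j\lambda_{j,m}^2)$, Case 1 occurs $O(k+\mathcal B)$ times over all phases.

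*Case 2: $\rho_j>\ell_p$ for some $p\in Y\cap P_j^*$.* Then
$$\rho(o_j,C_{u+1})\ge\rho(p,c)-e_p\ge\rho_j-d-2e_p\ge\rho_j/2.$$
Time $u+1\le t_m$ is not jammed, so $w_j\rho_j^2/4\le\Lambda(I_{u+1}+E_j)$. As $\Lambda E_j<w_j\rho_j^2/8$, we get $w_j\rho_j^2\le8\Lambda I_{u+1}$. This proves (11) unless $I_{u+1}>\Lambda g_{m^+}$.

In that exceptional situation, step $u+1$ lies in some phase $m'\le m^+$ and saves more than $\Lambda g_{m'}$. There are at most $Z/\Lambda\le Z/1000$ such steps. Finally, the step $u$ determines the repair. For equal or nested clumps, the intervals $[t_{m^+},t_m)$ of different repairs are disjoint, by the nesting property. For disjoint clumps $T,T'$, the point $c$ cannot be within both $\sigma_T/100$ of $o_T$ and $\sigma_{T'}/100$ of $o_{T'}$. □

#### Proof of Theorem 1

*The bound $O(k^2)$.* Let $\lambda_{j,m}$ be the largest distance $\rho(o_j,o_i)$ with $w_j\rho(o_j,o_i)^2\le g_m$. Then $\mathcal B\le2k^2$, and (11) implies
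$$g_m<w_j\rho_j^2\le8\Lambda^2g_{m^+}.$$
For a fixed pair $(T,j)$, this holds for $O(1)$ repairs. Lemma 6 with $b_0=6$ and Lemma 7 give $H\le Z/500+O(k^2)$. By Lemma 5 and (6), $\tau=O(k^2)$.

*The bound $O(k\log\log\frac4\beta)$.* Let $b_0=\lceil\log(16\Lambda^2/\beta)\rceil$. Call a repair $(T,m)$ *regular* if the two preceding repairs of $T$ exist, in phases $m^{++}>m^+$, and both gaps are at least $b_0$. By Lemma 6, all but $Z/500+O(k\log b_0)$ repairs are regular.

Let $\lambda_{j,m}$ be $64$ times the largest scale of a busy cell that contains $j$ and has value at most $g_m$, or zero if there is none. By (7), $\mathcal B=O(k)$. We show that only $O(k)$ regular repairs satisfy (11).

Call $j\notin T$ a *partner* of $(T,m)$ if the indices within $\rho_j/16$ of $o_j$ have total weight at least $g_m/\rho_j^2$. The index in (11) is a partner. Indeed, its cell at the scale in $(\rho_j/64,\rho_j/32]$ is busy because of $o_T$. This cell has value above $g_m$ because $\rho_j>\lambda_{j,m}$, and it lies in the stated ball.

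Let $\varrho$ be the distance from $o_T$ to the nearest partner, and let $r$ be the scale with $r\le\varrho<2r$. Assumption 1, used only here, and (11) give
$$\frac nk\,r^2\le\frac{w_j\rho_j^2}\beta\le\frac{8\Lambda^2}\beta\,g_{m^+}<g_{m^{++}}.\tag{13}$$
Let $l\ge0$ be the least integer with $g_m\le2^l\frac nkr^2$, and call $(l,r)$ the *type* of the repair. Then
$$g_m\le2^l\frac nk\,r^2<g_{m^{++}},$$
by (13) if $l=0$, and by minimality otherwise. Hence each clump has at most two repairs of a given type. It also has repairs on both sides of this threshold, so distinct clumps of one type are disjoint by the nesting property.

Let $(T,m)$ and $(T',m')$ have the same type, with $T\ne T'$ and $m\le m'$. By (9), the representative of $T'$ is a partner of $(T,m)$. Thus $\rho(o_T,o_{T'})\ge r$.

For each $l$, we construct a set $X_l$ of size $O(k/2^l)$. For every repair with this $l$, it has a point within $\varrho/8$ of $o_T$ and a point within $\varrho/8$ of the nearest partner. For $l=0$, take all the $o_i$.

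For $l\ge1$, put $\omega=2^{l-3}n/k$. Minimality of $l$ gives $g_m/\varrho^2>\omega$. So the balls of radius $\varrho/16$ around the nearest partner and around $o_T$ both have weight at least $\omega$, the latter by (9). In particular, no repair has this $l$ if $\omega>n$.

Otherwise, we select balls as in [Mettu and Plaxton, 2003]. Let $R_i$ be the least radius at which the ball around $o_i$ has weight at least $\omega$. Scan these balls by increasing radius, and keep each one that shares no index with those already kept. Let $X_l$ be the centers of the kept balls. Then $|X_l|\le n/\omega$, and every $o_i$ is within $2R_i$ of $X_l$, as required.

Now take one repair per clump of type $(l,r)$, and move $o_T$ and its nearest partner to their nearest points of $X_l$. Each moves by less than $r/4$. The moved representatives are $r/2$-separated, and each has a point of $X_l$ at distance in $(r/2,4r]$. By Lemma 4, there are $O(|X_l|)$ such repairs over all $r$. Summing over $l$ gives $O(k)$.

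Together with Lemma 7, this yields $H\le3Z/1000+O(k\log b_0)$. By Lemma 5 and (6),
$$\tau\le2Z=O(k\log b_0)=O\Big(k\log\log\frac4\beta\Big).\qquad\square$$

## 4 Hard Instances

In this section, we show that the dependence on $\beta$ cannot be improved.

**Theorem 2.** *For every $k\ge2$ and $\beta\in(0,1]$, there are a $\beta$-average Euclidean instance and initial centers $C_0\subseteq P$ such that Algorithm 1 with $Q=P$ has $\tau=\Omega(k\cdot\min\{k,\log\log\frac4\beta\})$ under every tie-breaking rule.*

*Proof.* Take $k$ locations with $k$ points each, and start all centers at one location. This instance is $1$-average and needs $k-1$ swaps. It settles the case $\beta>10^{-6}$.

Otherwise, let $L\ge1$ be the largest integer with $2L\le k$ and $(100L^2)^{-3^L}\ge\beta$. Then $L=\Omega(\min\{k,\log\log\frac4\beta\})$. We force $kL/8$ swaps.

**Construction.** For $0\le a\le L$, set
$$\varepsilon_a=(100L^2)^{-3^a},\qquad W=10^4\varepsilon_L^{-3},\qquad\mu_a=2L^2W\varepsilon_a.$$
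A *gadget* uses orthonormal vectors $h_1,\dots,h_L,l_0,\dots,l_L$. Let $q_a(i)=i$ for odd $a$, and $q_a(i)=L+1-i$ for even $a$. The gadget contains:

- $W$ points at each *site* $h_i$;
- $\mu_a$ points at each *site* $l_a$ with $a\ge1$;
- *single* points $x_{i,a}=h_i+q_a(i)\varepsilon_al_a$ for $0\le a\le L$, and $z_i=h_i+l_0$.

Its $2L$ initial centers are the $x_{i,0}$ and the $z_i$. Take $G=\lfloor k/(2L)\rfloor$ gadgets, placed sufficiently far apart. Add $k-2LG$ distant trivial gadgets, each consisting of one site with $W$ points and one initial center.

A gadget has at most $3L^2$ single points, each within distance $1$ of a site, and its squared diameter is at most $4$. Hence $OPT\le3L^2G$. The single points of a gadget that contains a center cost at most $12L^2$.

**Cluster sizes.** Take an optimal clustering that keeps coincident points together. No cluster meets two gadgets. If some cluster contained no site, another would contain two. Moving the first center to one of these two sites would save at least $\mu_L/2>12L^2$, a contradiction. So every cluster has at least $\mu_L$ points. As $n\le2kW$, we have $\mu_L\ge\varepsilon_Ln/k\ge\beta n/k$.

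**Removals.** No steepest swap leaves a gadget without a center. For the other swaps, the total cost of the sites is an integer multiple of $\mu_L\varepsilon_L^2=2\cdot10^4L^2$. The costs of the single points under two such swaps differ by at most $48L^2$. So a steepest swap minimizes the site cost.

There are $k$ sites, so after any insertion some center can be removed without changing the distance of any site. As long as the site cost can be lowered, each swap therefore inserts a point that saves the most on the sites, and its removal hurts no site. It suffices to follow the best insertions within one gadget.

**Insertions.** We claim that they come in stages $a=1,\dots,L$. Stage $a$ inserts all the $x_{i,a}$ in increasing order of $q_a(i)$, and then $l_a$. We argue by induction, using $4\sum_{b>a}\mu_b\le0.16W\varepsilon_a^2$.

Suppose that stage $a$ has made $q-1<L$ insertions, and let $q_a(i)=q$. The sites $h_{i'}$ not yet treated in this stage cost $Wq_{a-1}(i')^2\varepsilon_{a-1}^2$. These are distinct positive multiples of $W\varepsilon_{a-1}^2$, and the largest belongs to $h_i$. All other sites together cost at most
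$$L^3W\varepsilon_a^2+4\sum_{b\ge a}\mu_b\le6\mu_a\le0.12W\varepsilon_{a-1}^2.$$
A candidate improves at most one site $h_{i'}$. So the best insertion improves $h_i$, and is either $h_i$ or some $x_{i,b}$ with $b\ge a$.

Compare these choices on $h_i,l_a,\dots,l_L$, the only sites they can affect. Inserting $x_{i,a}$ leaves cost at most
$$\mu_a(2-2q\varepsilon_a)+(W+\mu_a)q^2\varepsilon_a^2+0.16W\varepsilon_a^2.$$
Every other choice leaves cost at least $\mu_a(2-2(q-1)\varepsilon_a)$ on $l_a$ alone. Since $\mu_a\le W$ and $2\mu_a\varepsilon_a=4L^2W\varepsilon_a^2$, the point $x_{i,a}$ is strictly best.

After these $L$ insertions, inserting $l_a$ leaves site cost at most $(L^3+0.16)W\varepsilon_a^2<\mu_a$. Any other insertion leaves cost at least $\mu_a$ on $l_a$. This proves the claim.

Until a nontrivial gadget has received all $L(L+1)$ insertions, it costs at least $\mu_L\ge2\cdot10^4L^2$. To reach $100\,OPT\le300L^2G$, at least half of these gadgets must be completed. Hence $\tau\ge GL(L+1)/2\ge kL/8$. □

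## 5 Conclusion

On $\beta$-average instances, with all data points as candidates, steepest descent needs $\Theta(k\cdot\min\{k,\log\log\frac4\beta\})$ swaps in the worst case to reach ratio $100$ from an arbitrary start. The upper bound also holds, with high probability, for one uniform sample of $O(\frac k\beta\log k)$ candidates. Thus, for constant $\beta$, the assumption that justifies uniform sampling in FLS also gives a linear number of rounds without seeding. Our constants are large, and we have made no experimental comparison. We do not know whether the same upper bound holds when a fresh sample is drawn in every round.

## References

[Agarwal *et al.*, 2020] P. K. Agarwal, H.-C. Chang, K. Munagala, E. Taylor, and E. Welzl. Clustering under perturbation stability in near-linear time. *arXiv:2009.14358*, 2020.

[Arthur and Vassilvitskii, 2007] D. Arthur and S. Vassilvitskii. k-means++: The advantages of careful seeding. In *SODA*, 2007.

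[Arya *et al.*, 2004] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit. Local search heuristics for k-median and facility location problems. *SIAM Journal on Computing*, 33:544–562, 2004.

[Bhattacharya *et al.*, 2020] A. Bhattacharya, J. Eube, H. Röglin, and M. Schmidt. Noisy, greedy and not so greedy k-means++. In *ESA*, 2020.

[Brauer, 2016] S. Brauer. Complexity of single-swap heuristics for metric facility location and related problems. *arXiv:1612.01752*, 2016.

[Carmel and Krauthgamer, 2026] A. Carmel and R. Krauthgamer. Coresets for k-means: When does uniform sampling suffice? *arXiv:2610.31491*, 2026.

[Choo *et al.*, 2020] D. Choo, C. Grunau, J. Portmann, and V. Rozhoň. k-means++: Few more steps yield constant approximation. In *ICML*, 2020.

[Friggstad *et al.*, 2018] Z. Friggstad, K. Khodamoradi, and M. R. Salavatipour. Exact algorithms and lower bounds for stable instances of Euclidean k-means. *arXiv:1807.05443*, 2018.

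[Gupta and Tangwongsan, 2008] A. Gupta and K. Tangwongsan. Simpler analyses of local search algorithms for facility location. *arXiv:0809.2554*, 2008.

[Har-Peled and Mendel, 2006] S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM Journal on Computing*, 35, 2006.

[Hsu and Telgarsky, 2016] D. Hsu and M. Telgarsky. Greedy bi-criteria approximations for k-medians and k-means. *arXiv:1607.06203*, 2016.

[Huang *et al.*, 2022] J. Huang, Q. Feng, Z. Huang, J. Xu, and J. Wang. FLS: A new local search algorithm for k-means with smaller search space. In *IJCAI*, 2022.

[Huang *et al.*, 2023] L. Huang, S. H.-C. Jiang, and J. Lou. The power of uniform sampling for k-median. *arXiv:2302.11339*, 2023.

[Kanungo *et al.*, 2004] T. Kanungo, D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman, and A. Y. Wu. A local search approximation algorithm for k-means clustering. *Computational Geometry*, 28:89–112, 2004.

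[Kaufman and Rousseeuw, 1990] L. Kaufman and P. J. Rousseeuw. *Finding Groups in Data*. Wiley, 1990.

[Lattanzi and Sohler, 2019] S. Lattanzi and C. Sohler. A better k-means++ algorithm via local search. In *ICML*, 2019.

[Mettu and Plaxton, 2003] R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 32, 2003.

[Meyerson *et al.*, 2004] A. Meyerson, L. O'Callaghan, and S. Plotkin. A k-median algorithm with running time independent of data size. *Machine Learning*, 56:61–87, 2004.

[Schubert and Rousseeuw, 2020] E. Schubert and P. J. Rousseeuw. Fast and eager k-medoids clustering: O(k) runtime improvement of the PAM, CLARA, and CLARANS algorithms. *arXiv:2008.05171*, 2020.
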